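# A short variance proof that gradient measurements improve convergence in variational quantum algorithms

Claude

*Autonomous unpublished manuscript*

Harrow and Napp exhibited a family of $n$-qubit observables that can be minimized to precision $\epsilon$ with $O(n^2/\epsilon)$ gradient measurements, but that requires $\Omega(n^3/\epsilon^2)$ measurements if only the energy is measured and only near the optimum. We give a short, self-contained proof of this separation. The lower bound uses one inequality for Bloch vectors and the law of total variance. The argument also improves the bound to $\Omega(n^4/\epsilon^2)$, which we show is tight.

***Introduction.—***A variational quantum algorithm [1, 2] searches for a low-energy state of an observable $H$ among states of the form

$$|\boldsymbol\theta\rangle=e^{-iA_p\theta_p/2}\cdots e^{-iA_1\theta_1/2}|\Psi\rangle .$$

A classical controller chooses the parameters, and a quantum device returns noisy information about $f(\boldsymbol\theta)=\langle\boldsymbol\theta|H|\boldsymbol\theta\rangle$. The device may estimate $f$ itself or, with a somewhat larger circuit, a derivative of $f$. Harrow and Napp [3] proved that near an optimum the second option can be asymptotically better than every strategy built on the first.

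The hard part of their result is the lower bound for energy measurements, which they prove in four stages. They select a large, well-separated subfamily of observables, reduce identification within it to optimization, apply Fano's inequality, and bound the mutual information of an adaptive sequence of measurements by relative entropies.

We show that none of these stages is needed. The observables are indexed by a string $v\in\{\pm1\}^n$, and the Bloch vectors of a low-energy state already estimate $v$ in mean square. Each measurement has two possible outcomes, and its mean is an affine function of $v$. For such a measurement the expected drop in the posterior variance of one bit, given the other bits, has an exact one-line formula. Adding up these drops gives the lower bound.

We prove all three theorems of [3], for the same observables and the same error and vicinity parameters. Algorithms may be adaptive and randomized, may change ansatz between queries, and may query or output entangled states. The assumption $n>15$ is not needed, and the zeroth-order bound gains a factor of $n$ (Table I).

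| Queries allowed | Lower bound of [3] | Lower bound here | Upper bound here |
|---|---|---|---|
| Zeroth order, near the optimum | $\Omega(n^3/\epsilon^2)$ | $n^4/(2\cdot10^5\epsilon^2)$ | $\lceil n^4/(27\epsilon^2)\rceil$ |
| Up to order $k\ge1$, near the optimum or anywhere | $\Omega(n^2/\epsilon)$ | $n^2/(450\epsilon)$ | $\lceil 8n^2/\epsilon\rceil$ |

TABLE I. Number of queries needed to reach error $\epsilon$ on the family $\mathcal H_n^\epsilon$ defined below. The upper bound in the second row is that of [3], with an explicit constant.

***Prior work.—***The model, the family of observables, the ansatz and the separation are all due to Harrow and Napp [3], whose lower bounds adapt techniques from classical optimization [4, 5].

Treating the bits of a hidden string one at a time is the idea of Assouad's method [6]. The argument closest to ours is Shamir's [7], which builds on [8]. For classical derivative-free optimization with Gaussian noise, he fixes all bits but one, bounds the information about the remaining bit, and sums over bits. He obtains the rate $d^2/\epsilon^2$ for smooth, strongly convex functions of $d$ variables. Our $n^4/\epsilon^2$ is the analogue of this rate for noise of size $n$. Related arguments appear in [9, 10] and, for a different variational quantum problem, in [11].

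Those proofs go through hypothesis testing and divergences between distributions. We keep the bit-by-bit decomposition and replace the rest by a variance identity. The identity is textbook linear regression, and its use to track a potential is familiar from correlation rounding [12]. The resulting Lemma 2 is similar in spirit to the van Trees inequality [13]. Our upper bounds use the standard distance recursion for stochastic gradient descent (SGD) [14] and the one-point gradient estimator [7, 15, 16]. No result from these works is assumed below. We are not aware of an earlier simplification of [3], or of an earlier tight zeroth-order bound for its family.

***Black-box model.—***We recall the setting of [3]. Write $H=\sum_l\alpha_lP_l$, where $\alpha_l>0$ and the $P_l$ are signed Pauli strings, and put $E=\sum_l\alpha_l$. The algorithm sees $H$ only through an oracle. A query specifies an ansatz, a point $\boldsymbol\theta$, and a partial derivative of some order $k\ge0$. An algorithm is *$k$th-order* if none of its queries has order above $k$.

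For $k=0$, the oracle draws $l$ with probability $\alpha_l/E$, measures $P_l$ in $|\boldsymbol\theta\rangle$, and returns $E$ times the outcome. The answer is $\pm E$ and has mean $f(\boldsymbol\theta)$.

For $k\ge1$, the derivative is the expectation of a nested commutator of conjugated generators with $H$. The oracle expands the generators and $H$ into Pauli strings and draws one of the resulting terms with probability proportional to its coefficient. A Hadamard test on that term gives a sign, which is multiplied by the sum $\Gamma$ of the coefficients. The answer is $\pm\Gamma$ and is an unbiased estimate of the derivative.

The details of this expansion are left to the Supplemental Material in [3], so we state the convention used here. Terms that vanish because the operators act on disjoint qubits are omitted, by a rule that sees $P_l$ only through its support. If no term remains, the answer is $0$. This convention gives the values $\Gamma_j=\Theta(1)$ reported in [3, Table I]. It plays no role in Theorems 1 and 4.

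For a family $\mathcal H$ of observables and an algorithm $\mathcal A$ that outputs a description of a state $|\phi\rangle$, define

$$\mathrm{Err}(\mathcal A,\mathcal H)=\sup_{H\in\mathcal H}\mathbb E\big[\langle\phi|H|\phi\rangle-\lambda_{\min}(H)\big].$$

We call $\mathcal A$ a *$\Delta$-vicinity algorithm* if each state it queries has energy at most $\lambda_{\min}(H')+\Delta$ with respect to some $H'\in\mathcal H$.

Throughout, $n\ge1$, $0<\epsilon<0.01n$, and $\delta=\sqrt{45\epsilon/n}$. The family $\mathcal H_n^\epsilon$ consists of the observables

$$H_v=-\sum_{i=1}^n\Big[\sin\big(\tfrac\pi4+v_i\delta\big)X_i+\cos\big(\tfrac\pi4+v_i\delta\big)Z_i\Big],\qquad v\in\{\pm1\}^n .$$

Each summand has eigenvalues $\pm1$, so the extreme eigenvalues of $H_v$ are $\pm n$.

Put $c=\cos\delta$ and $s=\sin\delta$. Since $\delta^2<0.45$, we have $c^2\ge(1-\delta^2/2)^2>3/5$. Together with $c\delta\le s\le\delta$, this gives

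$$c^2-s^2\ge\frac15,\qquad \frac{27\epsilon}{n}\le s^2\le\frac{45\epsilon}{n}. \tag{1}$$

The coefficients of $-X_i$ and $-Z_i$ in $H_v$ are $(c+sv_i)/\sqrt2$ and $(c-sv_i)/\sqrt2$. Both are positive and their sum is $\sqrt2c$, so $E=\sqrt2cn$ for every $v$. All vector norms below are Euclidean.

***Lower bounds.—***We begin with the main result, which implies Theorem 1 of [3].

**Theorem 1** (Zeroth-order lower bound)**.** *If a zeroth-order $100\epsilon$-vicinity algorithm $\mathcal A$ makes at most $T$ queries and has $\mathrm{Err}(\mathcal A,\mathcal H_n^\epsilon)\le\epsilon$, then $T\ge n^4/(2\cdot10^5\,\epsilon^2)$.*

The proof uses two lemmas. For any $n$-qubit state, define $a,b\in\mathbb R^n$ by $a_i=\langle X_i+Z_i\rangle/\sqrt2$ and $b_i=\langle X_i-Z_i\rangle/\sqrt2$. Then

$$\langle H_v\rangle=-c\sum_i a_i-s\,b\cdot v. \tag{2}$$

The first lemma says that low energy forces $b$ to be close to $sv$. We will apply it both to the output state and to the queried states.

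**Lemma 1.** *For every state and every $v$, $\ \|b-sv\|^2\le2(\langle H_v\rangle+n)$.*

*Proof.* A Bloch vector has length at most one, so $a_i^2+b_i^2\le1$. Hence

$$(b_i-sv_i)^2\le(a_i-c)^2+(b_i-sv_i)^2\le2-2(ca_i+sv_ib_i).$$

Sum over $i$ and use (2). ∎

The second lemma is classical. For $\kappa>0$, call a query *$\kappa$-weak* if its answer $y$ lies in a two-element set that does not depend on $v$, and there are $m\in\mathbb R$ and $g\in\mathbb R^n$ such that

$$\mathbb E_v\,y=m+g\cdot v,\qquad \mathrm{Var}_v\,y\ge\|g\|^2/\kappa\qquad\text{for all }v\in\{\pm1\}^n. \tag{3}$$

Thus $\kappa$ bounds a signal-to-noise ratio. As in the oracle model, each answer is drawn with fresh randomness.

**Lemma 2.** *Let $v$ be uniform on $\{\pm1\}^n$. If an adaptive randomized algorithm makes at most $T$ queries, all $\kappa$-weak, and outputs $x\in\mathbb R^n$, then*

$$\mathbb E\|x-v\|^2\ge n-\kappa T.$$

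*Proof.* By padding with queries whose answer is constant, assume there are exactly $T$ queries. Let $V_{i,t}$ be the variance of $v_i$ conditional on the algorithm's random seed, the first $t$ answers, and *all the other bits* $v_j$, $j\ne i$. Then $V_{i,t}\le V_{i,0}=1$. At time $T$ these data determine $x_i$, so $\mathbb E(x_i-v_i)^2\ge\mathbb EV_{i,T}$. It therefore suffices to show that each query lowers $\sum_i\mathbb EV_{i,t}$ by at most $\kappa$.

Fix $i$ and condition on the data defining $V_{i,t}$. This fixes the next query and its vector $g$. Let $y$ be the answer. If $g=0$, then the law of $y$, which is determined by its mean, does not depend on $v$, and $V_{i,t+1}=V_{i,t}$.

Suppose $g\neq0$. Only $v_i$ is unknown, so (3) gives $\mathrm{Cov}(v_i,y)=g_iV_{i,t}$. It also gives $\mathrm{Var}\,y\ge\|g\|^2/\kappa$, because the variance of a mixture is at least the average of the variances. Every function of a two-valued variable is affine, so $\mathbb E[v_i\,|\,y]=\beta_0+\beta y$. Taking the covariance with $y$ shows that $\beta=\mathrm{Cov}(v_i,y)/\mathrm{Var}\,y$. By the law of total variance,

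$$V_{i,t}-\mathbb EV_{i,t+1}=\beta^2\,\mathrm{Var}\,y=\frac{g_i^2V_{i,t}^2}{\mathrm{Var}\,y}\le\kappa\,\frac{g_i^2}{\|g\|^2}. \tag{4}$$

The vector $g$ depends only on the seed and the earlier answers, so it is the same random vector for every $i$. Removing the conditioning and summing (4) over $i$ bounds the total drop by $\kappa$. ∎

Now let $\mathcal A$ be any algorithm with $\mathrm{Err}(\mathcal A,\mathcal H_n^\epsilon)\le\epsilon$, and let $x=b/s$, computed from its output state. Lemma 1 and (1) give $\mathbb E\|x-v\|^2\le2\epsilon/s^2\le n/2$. By Lemma 2,

$$T\ge\frac{n}{2\kappa}\qquad\text{whenever all queries of }\mathcal A\text{ are }\kappa\text{-weak.} \tag{5}$$

It remains to compute $\kappa$.

*Proof of Theorem 1.* A queried state has energy at most $-n+100\epsilon$ with respect to some $H_w$. By Lemma 1 and (1), its vector $b$ satisfies

$$\|b\|\le s\sqrt n+\sqrt{200\epsilon}\le21\sqrt\epsilon .$$

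The answer is $\pm E$. By (2), its mean is affine in $v$ with $g=-sb$, so $\|g\|^2\le45\cdot21^2\epsilon^2/n$. For every $v$, its variance is

$$E^2-\langle H_v\rangle^2\ge(2c^2-1)n^2\ge n^2/5 .$$

Since $5\cdot45\cdot21^2<10^5$, the query is $\kappa$-weak with $\kappa=10^5\epsilon^2/n^3$. Apply (5). ∎

The gain of a factor $n$ comes from changing one bit at a time. For two well-separated strings, the squared difference of the mean answers can be of order $n\|g\|^2$. The $n$ single-bit changes together contribute only $4\|g\|^2$.

For queries of any order at arbitrary states, only the value of $\kappa$ changes.

**Theorem 2** (Lower bound for all orders)**.** *If an algorithm $\mathcal A$ of any order makes at most $T$ queries and has $\mathrm{Err}(\mathcal A,\mathcal H_n^\epsilon)\le\epsilon$, then $T\ge n^2/(450\epsilon)$.*

*Proof.* Fix a query and put $\tau=s/c$. Since $X_i$ and $Z_i$ have the same support, the terms arising from them have total weights $\omega_i(c+sv_i)$ and $\omega_i(c-sv_i)$, where $\omega_i\ge0$ depends only on the query. Hence $\Gamma=2c\sum_i\omega_i$ does not depend on $v$. (For order zero, $\Gamma=E$.) A query with $\Gamma=0$ is trivially weak.

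Otherwise the oracle acts as follows. It picks a qubit $i$ with probability $q_i=\omega_i/\sum_j\omega_j$. It then picks $X_i$ or $Z_i$ with probabilities $(1+\tau v_i)/2$ and $(1-\tau v_i)/2$. Finally it returns $\pm\Gamma$, with a law that depends only on the query and the chosen operator.

Write the mean answers for the choices $X_i$ and $Z_i$ as $m_i+d_i$ and $m_i-d_i$. Then $\mathbb E_v\,y=\sum_iq_i(m_i+\tau d_iv_i)$, so $g_i=\tau q_id_i$. Given $i$, the choice between $X_i$ and $Z_i$ alone contributes variance $(1-\tau^2)d_i^2$. Since $q_i\le1$,

$$\mathrm{Var}_v\,y\ge(1-\tau^2)\sum_iq_id_i^2\ge\frac{1-\tau^2}{\tau^2}\,\|g\|^2 .$$

By (1), $\tau^2/(1-\tau^2)=s^2/(c^2-s^2)\le225\epsilon/n$. Apply (5) with $\kappa=225\epsilon/n$. ∎

***Upper bounds.—***To complete the separation we analyze SGD directly.

**Theorem 3** (First-order upper bound)**.** *Projected SGD gives a first-order $100\epsilon$-vicinity algorithm $\mathcal A$ that makes $\lceil8n^2/\epsilon\rceil$ queries and has $\mathrm{Err}(\mathcal A,\mathcal H_n^\epsilon)\le\epsilon$.*

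We use the product ansatz of [3],

$$|\boldsymbol\theta\rangle=\bigotimes_{j=1}^n e^{-i(\theta_j+\pi/4)Y_j/2}|0\rangle .$$

Qubit $j$ has $\langle X_j\rangle=\sin(\pi/4+\theta_j)$ and $\langle Z_j\rangle=\cos(\pi/4+\theta_j)$. So for $H=H_v$ and every $\boldsymbol\theta\in\mathbb R^n$,

$$f(\boldsymbol\theta)+n=\sum_j\big[1-\cos(\theta_j-\delta v_j)\big]\le\tfrac12\|\boldsymbol\theta-\delta v\|^2. \tag{6}$$

On the box $[-\delta,\delta]^n$ the right side is at most $2n\delta^2=90\epsilon$. An algorithm that queries only points of this box is therefore a $100\epsilon$-vicinity algorithm.

*Proof of Theorem 3.* Only the two terms on qubit $j$ enter a query for $\partial_jf$, so its answer is $y=\pm\sqrt2c$. Choose $j$ uniformly and set $\hat{\mathbf g}=ny\,e_j$, where $e_j$ is the $j$th unit vector. Then $\mathbb E\hat{\mathbf g}=\nabla f$ and $\|\hat{\mathbf g}\|^2\le2n^2$.

Start at $\boldsymbol\theta_0=0$ and let $\eta=\epsilon/(2n^2)<1$. Obtain $\boldsymbol\theta_{t+1}$ by clipping each coordinate of $\boldsymbol\theta_t-\eta\hat{\mathbf g}(\boldsymbol\theta_t)$ to $[-\delta,\delta]$. Clipping does not increase the distance to $\delta v$.

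In the box, $u=\boldsymbol\theta-\delta v$ satisfies $|u_j|\le2\delta<\pi/2$, so $u\cdot\nabla f=\sum_ju_j\sin u_j\ge\|u\|^2/2$. Expanding the square, $D_t=\mathbb E\|\boldsymbol\theta_t-\delta v\|^2$ obeys

$$D_{t+1}\le(1-\eta)D_t+2n^2\eta^2=(1-\eta)D_t+\eta\epsilon .$$

Since $D_0=45\epsilon$, we get $D_T\le\epsilon+44\epsilon\,e^{-\eta T}\le2\epsilon$ for $T=\lceil4/\eta\rceil$. By (6), the output $|\boldsymbol\theta_T\rangle$ has expected error at most $\epsilon$. ∎

The last theorem is not needed for the separation. It shows that Theorem 1 is optimal up to a constant factor.

**Theorem 4** (Zeroth-order upper bound)**.** *There is a nonadaptive zeroth-order $100\epsilon$-vicinity algorithm $\mathcal A$ that makes $\lceil n^4/(27\epsilon^2)\rceil$ queries and has $\mathrm{Err}(\mathcal A,\mathcal H_n^\epsilon)\le\epsilon$.*

*Proof.* Draw $w$ uniformly from $\{\pm1\}^n$ and query the energy at $\boldsymbol\theta=\delta w$. Given $w$, the answer $y=\pm E$ has mean $-nc^2-s^2\,v\cdot w$. The vector $-yw/s^2$ therefore has mean $v$ and squared norm $2c^2n^3/s^4$.

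Let $x$ be the average of $T$ independent copies of this vector, and output the state with parameters $\delta x$. By (6), the inequality $c\delta\le s$, and (1), the expected error is at most

$$\frac{\delta^2}{2}\cdot\frac{2c^2n^3}{s^4T}\le\frac{n^3}{s^2T}\le\frac{n^4}{27\epsilon T}.$$

This is at most $\epsilon$ for the stated $T$. ∎

***Conclusion.—***The separation of Harrow and Napp reduces to a signal-to-noise calculation. An optimizer must remove a constant fraction of the $n$ units of variance in the hidden string. An energy measurement near the optimum removes $O(\epsilon^2/n^3)$ on average, and a query of any kind removes $O(\epsilon/n)$. Both resulting bounds are attained, so near the optimum the zeroth-order cost $\Theta(n^4/\epsilon^2)$ is the square of the first-order cost $\Theta(n^2/\epsilon)$. Lemma 2 makes no use of the product structure of $H_v$. It may therefore be useful for interacting families with a fixed normalization $E$, provided an analogue of Lemma 1 can be found.

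---

[1] A. Peruzzo *et al.*, Nature Communications **5**, 4213 (2014).

[2] E. Farhi, J. Goldstone, and S. Gutmann, arXiv:1411.4028 (2014).

[3] A. W. Harrow and J. C. Napp, Phys. Rev. Lett. **126**, 140502 (2021); arXiv:1901.05374.

[4] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, arXiv:1009.0571 (2010).

[5] K. G. Jamieson, R. D. Nowak, and B. Recht, in *Advances in Neural Information Processing Systems* (2012); arXiv:1209.2434.

[6] P. Assouad, C. R. Acad. Sci. Paris Sér. I Math. **296**, 1021 (1983).

[7] O. Shamir, in *Conference on Learning Theory* (2013), pp. 3–24; arXiv:1209.2388.

[8] E. Arias-Castro, E. J. Candès, and M. A. Davenport, IEEE Transactions on Information Theory **59**, 472 (2013).

[9] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, arXiv:1312.2139 (2013).

[10] J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, arXiv:2010.06562 (2020).

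[11] B. Ai, Y. Shi, P. Gao, and H. Liu, arXiv:2612.41888.

[12] B. Barak, P. Raghavendra, and D. Steurer, in *IEEE Symposium on Foundations of Computer Science* (2011), pp. 472–481.

[13] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[14] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, SIAM Journal on Optimization **19**, 1574 (2009).

[15] J. C. Spall, Automatica **33**, 109 (1997).

[16] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, in *ACM-SIAM Symposium on Discrete Algorithms* (2005), pp. 385–394.
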